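\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Power and Efficiency of the $F_{\max}$-Test]{The Local Power of the $F_{\max}$-Test for Functional ANOVA and Its Efficiency Relative to the GPF Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In one-way ANOVA for functional data, the pointwise $F$ statistics can be combined through their maximum (the $F_{\max}$-test) or their integral (the GPF test). Simulations indicate that the correlation within curves decides which is more powerful. We determine how it does so. For every stationary, nonnegative and nonincreasing correlation function $\rho$, the least Pitman efficiency of the $F_{\max}$-test relative to the GPF test on $[0,1]$ is
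\[
\Big(\int_0^1\rho(s)^2ds\Big)^{1/2}\Big/\sup_{0<s\le1}\frac{\rho(s)}{\log(e/s)},
\]
up to constants that do not depend on $\rho$. We also find the order of the efficiency at every alternative that varies no faster than the range of the correlation, and show that the $F_{\max}$-test is minimax rate-optimal for separation in the exponential Orlicz norm. The underlying inequality needs no stationarity. It yields a two-sided formula for the fluctuations of the maximum of a Gaussian or chi process with monotone correlation and arbitrary drift. For nonstationary curves, high correlation alone does not protect the $F_{\max}$-test, but it does protect a balanced version of it.
\end{abstract}

\maketitle

\noindent{\it keywords} $F_{\max}$-test; GPF test; local power; minimax testing; Pitman efficiency; superconcentration.

\section{Introduction}

When each subject contributes a curve, a comparison of groups produces one test at every time point, and these tests must be merged into one decision. The way they are merged matters. In a study of resting electrocardiograms, Zhang, Cheng, Tseng and Wu (2013) obtained a P-value of $0.0006$ from the maximum of the pointwise statistics and $0.0578$ from their integral.

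Suppose that $k$ independent samples of curves on $\calT=[0,1]$ have sizes $n_1,\ldots,n_k$, mean functions $\mu_1,\ldots,\mu_k$ and a common covariance function $\gamma$. The null hypothesis is $\mu_1=\cdots=\mu_k$. Let $F_n(t)$ be the usual $F$ statistic at time $t$. The $F_{\max}$-test of Zhang et al.\ (2013) and the globalized pointwise $F$ (GPF) test of Zhang and Liang (2014) reject for large values of
\[
F_{\max}=\sup_{t\in\calT}F_n(t)\qquad\text{and}\qquad T_n=\int_{\calT}F_n(t)\,dt ,
\]
respectively. Both tests are root-$n$ consistent, so that property cannot separate them. Zhang et al.\ (2013) compared them by simulation. They found the $F_{\max}$-test better under high or moderate correlation and roughly comparable under low correlation, and recommended it on that basis. Lin, Lopes and M\"uller (2023) returned to the effect of correlation, again by simulation.

Theoretical comparisons of maximum-type and sum-type tests have mostly assumed independent coordinates. In that case Pinelis (2010) computed relative efficiencies of $p$-mean tests, Kock and Preinerstorfer (2023) characterized their consistency sets, and Li and Fithian (2020) proved optimality of the max test for a class of sparse mixtures. Under dependence, detection boundaries are known for special signals in short-range noise (Hall and Jin, 2010; Enikeeva et al., 2020). For arbitrary correlation, Jin, Ke and Wang (2026) control the level of max tests.

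One obstacle to a power theory is that the null distribution of a maximum can be much narrower than that of a single coordinate, and its width is hard to compute. Chatterjee (2008) and Tanguy (2015) bounded this width from above by hypercontractivity, and Ding, Eldan and Zhai (2015) bounded it from below; see also Giessing (2023) and Li and Muirhead (2026). These bounds do not match in general. For instance, they do not give the tightness of the maximum of a log-correlated field, which was proved by comparison with branching random walks (Bramson and Zeitouni, 2012).

This paper makes three contributions. First, we prove an efficiency formula. Let $\gamma_w$ be the correlation function, let $\delta$ be the standardized local alternative, and let $\|\cdot\|_{\exp}$ be the exponential Orlicz norm. For stationary monotone correlations, the Pitman efficiency of the $F_{\max}$-test relative to the GPF test has order
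\begin{equation}\label{intro}
\frac{\|\gamma_w\|_2}{\|\gamma_w\|_{\exp}}\cdot\frac{\|\delta\|_{\exp}^2}{\|\delta\|_2^2}.
\end{equation}
The lower bound holds for every $\delta$. In the upper bound, $\|\delta\|_{\exp}$ is computed after taking local maxima over the range of the correlation. Second, we show that for each such correlation no test, even one that knows the covariance, has a detection radius of smaller order in $\|\cdot\|_{\exp}$. Third, we determine the width of the null distribution for every monotone correlation, stationary or not, and use it to extend the lower bound in \eqref{intro} to nonstationary curves by balancing the test. All constants are uniform over the correlation and the observation grid.

Section~\ref{main} states the main results. Section~\ref{disc} treats discretization and balancing, Section~\ref{ex} gives examples, and Section~\ref{conc} concludes. The proofs are in the Appendix.

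\section{Main Results}\label{main}

\subsection{The Limit Problem}

We treat the interval $\calT=[0,1]$ and the grid $\calT=\{1/M,2/M,\ldots,1\}$ together. Put $\GG=\RR$ in the first case and $\GG=M^{-1}\mathbb Z$ in the second. Let $\lambda$ be the translation-invariant measure on $\GG$ with $\lambda(\calT)=1$, and write $T_n=\int_{\calT}F_n\,d\lambda$. Intervals are understood as subsets of $\GG$.

Assume that the centered curves are i.i.d., continuous, have a square-integrable supremum and satisfy the central limit theorem in $C(\calT)$. Assume also that $\gamma(t,t)>0$ and that the sample proportions have positive limits. Put $q=k-1$ and $\gamma_w(s,t)=\gamma(s,t)/\sqrt{\gamma(s,s)\gamma(t,t)}$. Under local alternatives $\mu_i=\mu_0+n_i^{-1/2}d_i$ with continuous $d_i$, the computation in Section~2.3 of Zhang et al.\ (2013) gives
\[
\sqrt{qF_n}\ \stackrel{d}{\longrightarrow}\ |w+\delta|\quad\text{in }C(\calT).
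\]
Here $|\cdot|$ is the Euclidean norm, and $w$ consists of $q$ independent centered continuous Gaussian processes with covariance $\gamma_w$. The function $\delta:\calT\to\RR^q$ consists of orthonormal contrasts of the $d_i(t)/\sqrt{\gamma(t,t)}$. Every continuous $\delta$ arises in this way, and we work with this limit problem from now on.

It is useful to allow a continuous offset $b:\calT\to\RR$. Define
\[
S=\max_{t\in\calT}\{|w(t)|-b(t)\},\qquad
\Pi_F(\delta)=P\Big(\max_{t\in\calT}\{|w(t)+\delta(t)|-b(t)\}>c_\alpha\Big),
\]
where $c_\alpha$ is the upper $\alpha$-quantile of $S$. For $b=0$, $\Pi_F$ is the asymptotic power of the $F_{\max}$-test with a consistently estimated critical value. Let $\Pi_G(\delta)$ be the corresponding power of the GPF test, whose limit statistic is $\int_{\calT}|w+\delta|^2d\lambda$.

Fix $0<\alpha<1/2$ and a target power $\beta\in(\alpha,1)$. The letters $c$ and $K$ denote positive constants that depend only on $k,\alpha,\beta$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le KB$. For a probability measure $\mu$, put
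\[
\|f\|_{\exp,\mu}=\sup_{y>0}\frac{y}{\log(e/\mu\{|f|\ge y\})}.
\]
This is the least $a$ such that $\mu\{|f|\ge y\}\le e^{1-y/a}$ for all $y$, and it is equivalent to the usual exponential Orlicz norm. For a kernel we use $\mu\otimes\mu$. We omit $\mu$ when it is $\lambda$ on $\calT$ or when $f$ is a random variable. Integrating the tail gives
\begin{equation}\label{five}
\|f\|_2^2\le5\|f\|_{\exp}^2 .
\end{equation}
Each result below says which of the following conditions it uses.\\

\centerline{\bf Condition B}
\begin{enumerate}
\item (Monotonicity) $0\le\gamma_w(r,t)\le\min\{\gamma_w(r,s),\gamma_w(s,t)\}$ whenever $r\le s\le t$.
\item (Stationarity) $b=0$, and $w$ extends to a continuous stationary Gaussian process on $\GG$ with independent components and correlation function $\rho$.
\item B2 holds, and $\rho$ is nonnegative and nonincreasing on $[0,\infty)$.
\end{enumerate}

Condition B3 implies B1. It covers the Mat\'ern, powered exponential, Cauchy and spherical families, and compound symmetry with nonnegative correlation. The variance $\gamma(t,t)$ need not be constant. Condition B1 also covers positively correlated Gauss--Markov processes and hierarchical correlations.

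\subsection{The Width of the Null Distribution}

Let $m$ be the median of $S$ and put
\[
\sigma=\|S-m\|_{\exp}.
\]
Gaussian concentration gives $P(|S-m|\ge y)\le e^{-y^2/2}$, so $\sigma\le1$. Let $\pi$ be the law of the smallest maximizer of $|w|-b$.

\begin{theorem}\label{width}
Under Condition B1, for every offset $b$,
\[
\sigma^2\ \asymp\ \|\gamma_w\|_{\exp,\pi}\ \asymp\ \sup_{s\le t}\frac{\gamma_w(s,t)}{\log(e/\pi[s,t])}.
\]
\end{theorem}

Thus the width is determined by the correlation between two independent locations of the maximum. The proof does not use the unit variances, and it applies equally to the one-sided maximum of a scalar process. Theorem~4.3 of Chatterjee (2008) bounds the variance by an integral over correlation levels, whereas Theorem~\ref{width} has a supremum and is two-sided. For log-correlated processes the integral is larger by an unbounded factor.

\subsection{The Asymptotic Power}

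The next theorem converts the width into a power guarantee.

\begin{theorem}\label{power}
For every correlation function and every offset,
\[
1-\Pi_F(\delta)\le K\exp\big\{-c\,\|\delta\|^2_{\exp,\pi}/\sigma^2\big\}.
\]
Under Condition B2, the same bound holds with $\lambda$ in place of $\pi$.
\end{theorem}

So a difference of height $K\sigma\log(e/\epsilon)$ on any set of measure $\epsilon$ is detected. The size of the critical value plays no role, although it may be arbitrarily large.

Under Condition B3 everything can be expressed through $\rho$. Define
\[
v=\max_{0\le s\le\operatorname{diam}\calT}\frac{\rho(s)}{\log(e/\lambda[0,s])}.
\]
By Lemma~\ref{norm}, $v\asymp\|\gamma_w\|_{\exp}$. Let $s_0$ attain the maximum. The {\it range} $r_0$ is the first lag at which $\rho$ falls to $\rho(s_0)/(2\sqrt q)$ or below, with $r_0=\infty$ if there is none. Put
\[
\delta^*(t)=\max\{|\delta(s)|:\ s\in\calT,\ |s-t|\le2r_0\},\qquad t\in\calT.
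\]

\begin{theorem}\label{boundary}
Under Condition B3 the following statements hold.
\begin{enumerate}
\item[(a)] $1-\Pi_F(\delta)\le K\exp\{-c\,\|\delta\|_{\exp}^2/v\}$ for every $\delta$.
\item[(b)] $\Pi_F(\delta)\le\alpha+K(\|\delta^*\|_{\exp}^2/v)^{1/4}$ for every $\delta$.
\item[(c)] Let $0<\epsilon\le1/2$. Every level-$\alpha$ test of $\delta=0$ based on $w+\delta$ has power at most $\alpha+4\sqrt\epsilon$ at some $\delta$ with $\|\delta\|_{\exp}^2\ge\epsilon v$.
\end{enumerate}
\end{theorem}

By (a) and (c), the minimax detection radius in $\|\cdot\|_{\exp}$ has order $\sqrt v$, and the $F_{\max}$-test attains it. For Gaussian curves with known covariance and grand mean, the standardized contrasts are sufficient and have exactly the form $w+\delta$. In that model (c) applies to every test based on the data.

\subsection{Efficiency Relative to the GPF Test}

For $\delta\ne0$, let $r_F(\delta)=\inf\{r>0:\Pi_F(r\delta)\ge\beta\}$, and define $r_G(\delta)$ likewise. Multiplying the sample sizes by $r^2$ multiplies $\delta$ by $r$. The Pitman efficiency of the $F_{\max}$-test relative to the GPF test is therefore
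\[
\ARE(\delta)=r_G(\delta)^2/r_F(\delta)^2 .
\]

\begin{theorem}\label{are}
Under Condition B3, for every $\delta\neq0$,
\begin{equation}\label{sandwich}
c\,\frac{\|\gamma_w\|_2}{\|\gamma_w\|_{\exp}}\frac{\|\delta\|^2_{\exp}}{\|\delta\|_2^2}
\ \le\ \ARE(\delta)\ \le\
K\,\frac{\|\gamma_w\|_2}{\|\gamma_w\|_{\exp}}\frac{\|\delta^*\|^2_{\exp}}{\|\delta\|_2^2}.
\end{equation}
Consequently
\begin{equation}\label{worst}
\inf_{\delta\ne0}\ARE(\delta)\asymp\frac{\|\gamma_w\|_2}{\|\gamma_w\|_{\exp}},
\end{equation}
and constant alternatives attain this order. Under Condition B2 alone, $\inf_\delta\ARE(\delta)\ge c\|\gamma_w\|_2$, and $\sup_\delta\ARE(\delta)=\infty$ when $\calT=[0,1]$.
\end{theorem}

The last statement gives a precise form of the recommendation of Zhang et al.\ (2013). For stationary noise whose root-mean-square correlation is bounded away from zero, the $F_{\max}$-test loses at most a bounded factor in sample size and can gain an unbounded one. Under B3, \eqref{worst} gives the exact criterion. The loss is bounded over a family of correlations if and only if $\rho(s)/\log(e/\lambda[0,s])$ stays below a fixed multiple of $\|\gamma_w\|_2$.

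\section{Effect of Discretization and Balancing}\label{disc}

No constant in Section~\ref{main} depends on $M$. The grid enters only through the measures and norms in the statements, so the results cover coarse and arbitrarily fine designs alike.

Stationarity cannot simply be dropped from Theorem~\ref{are}, however high the correlation. Fix $0<\epsilon<1$ and take an even $M>1/\epsilon$. Let distinct points in the first half of the grid have correlation $1-1/M$, and let all other distinct pairs have correlation $1-\epsilon$. Condition B1 holds. Let $b=0$, and let $|\delta|$ be the indicator of the first half. As $M\to\infty$, the second half drives $c_\alpha$ to infinity, while the maximum of $|w|$ over the first half stays bounded in probability. Hence $r_F(\delta)\to\infty$. By \eqref{gpf} below, $r_G(\delta)$ stays bounded, so $\ARE(\delta)\to0$.

The cause is that the null maximum almost never falls in the first half. An offset corrects this. Call $b$ {\it balanced} if $\pi=\lambda$, and consider the statistic $\max_t\{\sqrt{qF_n(t)}-b(t)\}$.

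\begin{proposition}\label{bal}
Let $\calT$ be a grid, and suppose that $|\gamma_w(s,t)|<1$ for $s\ne t$. Then a balanced offset exists, and the balanced test satisfies $\inf_\delta\ARE(\delta)\ge c\|\gamma_w\|_2$. If Condition B1 holds, it satisfies the lower bound in \eqref{sandwich}.
\end{proposition}

The offset solves a convex minimization problem that involves only $\gamma_w$, and replacing it by a consistent estimate leaves the limit unchanged. Spreading false rejections evenly over the domain is also the aim of the fair confidence bands of Liebl and Reimherr (2023).

\section{Examples}\label{ex}

Table~\ref{tab} evaluates \eqref{worst} for four families. In the first three rows $\calT=[0,1]$ and $0<h\le1/2$. In the first two, the constants may depend on $a$.

\begin{table}[h]
\caption{Orders of $\|\gamma_w\|_2$, of $v$, and of the least efficiency.}\label{tab}
\small
\begin{tabular}{l|c|c|c}\hline\hline
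$\rho(s)$ & $\|\gamma_w\|_2$ & $v$ & $\inf_\delta\ARE(\delta)$\\ \hline
$\exp\{-(s/h)^a\}$, $0<a\le2$ & $h^{1/2}$ & $1/\log(1/h)$ & $h^{1/2}\log(1/h)$\\
$(1+s/h)^{-a}$, $0<a<1/2$ & $h^{a}$ & $1/\log(1/h)$ & $h^{a}\log(1/h)$\\
$\log\frac{1+s}{h+s}\big/\log\frac1h$ & $1/\log(1/h)$ & $1/\log(1/h)$ & $1$\\
$a\in[0,1]$ for $s\ne0$, $M\ge2$ points & $a+M^{-1/2}$ & $a+1/\log M$ & $\frac{a+M^{-1/2}}{a+1/\log M}$\\ \hline\hline
\end{tabular}
\end{table}

In the first two rows, the lower bound on $v$ comes from $s=h$, and the upper bound from splitting at $s=\sqrt h$. In the third, the numerator of $\rho(s)$ lies between $\log(4/3)$ and $\log(2/s)$.

The first two rows show that the tests are not comparable under weak correlation: the loss of the $F_{\max}$-test grows polynomially in $1/h$. The last two show that high correlation is not needed for a bounded loss. Under compound symmetry, the loss is bounded exactly when the correlation is at least of order $1/\log M$.

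Monotonicity is needed for the bound $\sigma^2\le K\|\gamma_w\|_{\exp}$ that underlies these entries. Take $q=1$ and $\rho(s)=N^{-1}\sum_{j\le N}\cos(L\omega_js)$ with rationally independent $\omega_j$, and let $L\to\infty$. By equidistribution, $S$ tends to $N^{-1/2}$ times a sum of $N$ independent Rayleigh variables, so its limiting variance does not depend on $N$. The correlation at two uniform points tends in law to an average of $N$ independent cosines, so $\limsup_L\|\gamma_w\|_{\exp}=O(N^{-1/2})$.

\section{Concluding Remarks}\label{conc}

The GPF test detects $\delta$ when $\|\delta\|_2^2$ exceeds a multiple of $\|\gamma_w\|_2$. Under stationary monotone correlation, the $F_{\max}$-test obeys the same rule with the exponential norm on both sides, and the comparison of the two tests follows from this.

The results concern the large-sample limit and determine orders of magnitude. They do not decide whether a particular efficiency is above or below one. The two sides of \eqref{sandwich} may differ in order when $\delta$ has features much narrower than $r_0$. The correlation in the simulations of Zhang et al.\ (2013) is neither stationary nor monotone, so only the statements that do not use Condition B apply to it. Finally, Lemma~\ref{key} uses the ordering of the line, and we have not treated images or other multidimensional domains.

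\section*{References}
{\small\parindent=0pt\parskip=2pt
Bramson, M. and Zeitouni, O. (2012). Tightness of the recentered maximum of the two-dimensional discrete Gaussian free field. {\it Comm. Pure Appl. Math.} 65, 1--20.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. {\it Math. Res. Lett.} 8, 233--248.

Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. {\it Ann. Probab.} 43. arXiv:1311.5592.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} 53, 281--301.

Enikeeva, F., Munk, A., Pohlmann, M. and Werner, F. (2020). Bump detection in the presence of dependency: Does it ease or does it load? {\it Bernoulli} 26. arXiv:1906.08017.

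Giessing, A. (2023). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. {\it Ann. Statist.} 38, 1686--1732.

Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. {\it Probab. Theory Related Fields} 130, 415--440.

Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jin, J., Ke, Z. T. and Wang, J. (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. {\it Ann. Statist.} 18, 191--219.

Kock, A. B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. {\it Bernoulli} 29. arXiv:2103.11201.

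Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

Li, X. and Fithian, W. (2020). Optimality of the max test for detecting sparse signals with Gaussian or heavier tail. arXiv:2006.12489.

Liebl, D. and Reimherr, M. (2023). Fast and fair simultaneous confidence bands for functional parameters. {\it J. R. Stat. Soc. B} 85, 842--868.

Lin, Z., Lopes, M. E. and M\"uller, H.-G. (2023). High-dimensional MANOVA via bootstrapping and its application to functional and sparse count data. {\it J. Amer. Statist. Assoc.} 118. arXiv:2007.01058.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. {\it Ann. Probab.} 46, 1441--1454.

Pinelis, I. (2010). Asymptotic efficiency of $p$-mean tests for means in high dimensions. arXiv:1006.0505.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34, 335--343.

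Zhang, J.-T., Cheng, M.-Y., Tseng, C.-J. and Wu, H.-T. (2013). A new test for one-way ANOVA with functional data and application to ischemic heart screening. arXiv:1309.7376.

Zhang, J.-T. and Liang, X. (2014). One-way ANOVA for functional data via globalizing the pointwise $F$-test. {\it Scand. J. Statist.} 41, 51--71.
\par}

\appendix
\section{Proofs of the Theoretical Results}

Write $S_A=\max_{t\in A}\{|w(t)|-b(t)\}$ for a compact set $A$, and $\one=(1,\ldots,1)^T\in\RR^q$. Inequalities between vectors are coordinatewise. Let $\mathcal E$ be the set of the $2q$ signed coordinate vectors. For each $x\in\RR^q$ there is $\be\in\mathcal E$ with
\begin{equation}\label{dir}
\langle x,\be\rangle\ge|x|/\sqrt q,\quad\text{and hence}\quad|x+a\be|\ge|x|+a/\sqrt q\ \text{ for all }a\ge0 .
\end{equation}
We use the following known results.

(E) {\it Ehrhard (1983).} If $\Psi(w,r)$ is continuous and jointly convex in the path $w$ and the real number $r$, then $r\mapsto\Phi^{-1}(P\{\Psi(w,r)\le0\})$ is concave. In particular, the $\Phi(z)$-quantile $\psi_A(z)$ of $S_A$ is convex and nondecreasing in $z$. We write $\psi=\psi_{\calT}$, so that $\psi(0)=m$ and $S$ has the law of $\psi(Z)$ with $Z\sim N(0,1)$. See Paouris and Valettas (2018) for an earlier use of this convexity in deviation bounds.

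(H) {\it Harg\'e (2004).} If $Y'$ is a Gaussian vector $Y$ conditioned on a convex set of positive probability, then $\E\Psi(Y'-\E Y')\le\E\Psi(Y-\E Y)$ for every convex $\Psi$.

(CM) {\it Cameron--Martin formula.} If $g$ is centered and jointly Gaussian with $w$, and $h(t)=\E[g\,w(t)]$, then $P(w+h\in B)=\E[e^{g-\E g^2/2};\,w\in B]$. By the Cauchy--Schwarz inequality, this is at most $e^{\E g^2/2}P(w\in B)^{1/2}$.

For a probability measure $\mu$ on $\calT$, put $v(\mu)=\sup_{s\le t}\gamma_w(s,t)/\log(e/\mu[s,t])$. This is positive by continuity of $\gamma_w$. Under B3, $v(\lambda)=v$.

\begin{lemma}\label{norm}
Under Condition B1, $v(\mu)/2\le\|\gamma_w\|_{\exp,\mu}\le2v(\mu)$, and
\begin{equation}\label{second}
\iint e^{\epsilon\gamma_w/v(\mu)}\,d\mu\,d\mu\le1+4e\epsilon\qquad(0<\epsilon\le1/2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau,\tau'$ be independent with law $\mu$. For each $s$ we have $\mu\{t\ge s:\mu[s,t]\le x\}\le x$. Hence
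\begin{equation}\label{gap}
P(\mu[\tau\wedge\tau',\tau\vee\tau']\le x)\le2x .
\end{equation}
It follows that $P\{\gamma_w(\tau,\tau')\ge y\,v(\mu)\}\le\min(1,2e^{1-y})\le e^{1-y/2}$. This gives the upper bound, and integrating $2e^{1-y}$ gives \eqref{second}. For the lower bound, B1 implies $P\{\gamma_w(\tau,\tau')\ge\gamma_w(s,t)\}\ge\mu[s,t]^2$.
\end{proof}

The next lemma is the main step. If adding $\theta$ times a row of the correlation function hardly raises the maximum, then the upper tail of the maximum decays at a rate of order $\theta$.

\begin{lemma}\label{key}
Assume Condition B1. For $\theta>0$ let
\[
\Delta(\theta)=\sup_{t\in\calT}\E\Big[\max_{s\in\calT,\,s\le t}\big\{|w(s)+\theta\gamma_w(s,t)\one|-b(s)\big\}-m\Big]_+ .
\]
Then, for all $y>0$,
\[
P\big\{S>m+2\Delta(\theta)+\sqrt q\,(6+12y)/\theta\big\}\le2^{5q/2}e^{-y}.
\]
\end{lemma}

\begin{proof}
The proof treats $m$ as an arbitrary number. By continuity of the paths, it suffices to consider finitely many points $t_1<\cdots<t_N$. Write $W_i=w(t_i)$, $b_i=b(t_i)$ and $C_{ij}=\gamma_w(t_i,t_j)$. We may assume that $C$ is nonsingular, by adding $\epsilon I$, which preserves B1, and letting $\epsilon\to0$.

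{\it Step 1: conditioning on the first exit.} Let $p(z)=|z_+|$ be the norm of the coordinatewise positive part. It is convex, nondecreasing and $1$-Lipschitz. Put
\[
a=2/\theta,\qquad\Gamma=4\sqrt y/\theta,\qquad x=m+2\Delta(\theta)+\sqrt q\,(2\Gamma+a+\theta\Gamma^2/2).
\]
Let $G\sim N(0,\Gamma^2I_q)$ be independent of $W$, and let $X_i=W_i+G$. Each component of $X$ has covariance $\tilde C_{ij}=C_{ij}+\Gamma^2$. Let $B_i=\{z:p(z)\le x+b_i\}$. Let $J$ be the first $i$ with $X_i\notin B_i$, and $J=\infty$ if there is none.

Fix $j$ with $P(J=j)>0$, and fix $z\notin B_j$. Let $Q$ be the conditional law given $J=j$ and $X_j=z$. With $\varphi$ the density of $(X_1,\ldots,X_j)$, define, for $h\in(\RR^q)^j$,
\[
\phi(h)=\log\int_{B_1\times\cdots\times B_{j-1}}\varphi(y_1-h_1,\ldots,y_{j-1}-h_{j-1},z-h_j)\,dy .
\]
This function is smooth. It is concave because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Put
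\[
\eta=\sum_{i\le j}\nabla_{h_i}\phi(0),\qquad\nu_i=-\nabla_{h_i}\phi(0)\quad(i<j).
\]
Since $p$ is nondecreasing, $\nu_i\ge0$. Differentiating the Gaussian density gives $\nabla\phi(0)=\tilde C^{-1}\E_QX$, with all indices restricted to $1,\ldots,j$. Regressing $G$ on $X_1,\ldots,X_j$ then gives
\begin{equation}\label{meanG}
\E_QG=\Gamma^2\eta .
\end{equation}
Moreover, for $r\le j$,
\begin{equation}\label{meanX}
\begin{split}
\E_QX_r&=(C_{rj}+\Gamma^2)\eta+\sum_{i<j}(C_{rj}-C_{ri})\nu_i\\
&\le(C_{rj}+\Gamma^2)\eta+C_{rj}\sum_{i<r}\nu_i .
\end{split}
\end{equation}
Here B1 is used: $C_{ri}\ge C_{rj}$ for $r\le i<j$, and $C_{ri}\ge0$ for $i<r$.

{\it Step 2: conditional fluctuations.} Let $\bar X=X-\E_QX$. Under $Q$, the vector $X$ has the Gaussian law given $X_j=z$, conditioned further on a convex set. By (H) and Jensen's inequality, every convex $\Psi$ satisfies
\[
\E_Q\Psi(\bar X)\le\E\Psi(X-\E[X|X_j])\le\E\Psi(X).
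\]
Take $\Psi(X)=[\max_{i\le j}\{|X_i+\theta C_{ij}\one|-b_i\}-m]_+$, for which $\E\Psi(X)\le\Delta(\theta)+\Gamma\sqrt q$. By Markov's inequality, the event
\[
\Omega=\big\{|\bar X_i+\theta C_{ij}\one|-b_i\le m+2\Delta(\theta)+2\Gamma\sqrt q\ \text{ for all }i\le j\big\}
\]
has $Q(\Omega)\ge1/2$.

{\it Step 3: some coordinate of $\eta$ exceeds $\theta/2$.} Suppose instead that $\eta\le(\theta/2)\one$. We show by induction on $r=1,\ldots,j$ that
\begin{equation}\label{ind}
\sum_{i<r}\langle\nu_i,\one\rangle\le\theta/2 .
\end{equation}
The sum is empty for $r=1$. If \eqref{ind} holds for $r$, then \eqref{meanX} gives $\E_QX_i\le(\theta C_{ij}+\theta\Gamma^2/2)\one$ for all $i\le r$. On $\Omega$ we therefore have
\begin{equation}\label{room}
p(X_i+a\one)\le|\bar X_i+\theta C_{ij}\one|+\sqrt q\,(a+\theta\Gamma^2/2)\le x+b_i\qquad(i\le r).
\end{equation}
If $r<j$, let $h_i=a\one$ for $i\le r$ and $h_i=0$ otherwise. Since $B_i-a\one\subset B_i$,
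\[
\phi(h)-\phi(0)=\log Q(X_i+a\one\in B_i\text{ for all }i\le r)\ge-\log2 .
\]
By concavity, the left side is at most $-a\sum_{i\le r}\langle\nu_i,\one\rangle$. As $(\log2)/a\le\theta/2$, this proves \eqref{ind} for $r+1$. Finally, \eqref{room} with $r=j$ gives $p(z)\le x+b_j$, which contradicts $z\notin B_j$.

{\it Step 4: conclusion.} By Step 3 and \eqref{meanG}, $|\E(G\mid J,X_J)|\ge\theta\Gamma^2/2$ on $\{J<\infty\}$. Jensen's inequality gives
\[
2^{q/2}=\E e^{|G|^2/(4\Gamma^2)}\ge e^{\theta^2\Gamma^2/16}P(J<\infty)=e^yP(J<\infty).
\]
Since $P(G\ge0)=2^{-q}$, we obtain $P(\max_i\{p(W_i)-b_i\}>x)\le2^{3q/2}e^{-y}$. The norm $|z|$ is the maximum of $p$ over the $2^q$ sign changes of $z$, and these preserve the law of $W$. A union bound and $8\sqrt y\le4+4y$ finish the proof.
\end{proof}

\begin{lemma}\label{self}
Assume Condition B1, and let $\sigma_+=\|(S-m)_+\|_2$ and $V>0$. If $\Delta(c/\sqrt V)\le4\sigma_++K\sqrt V$, then $\sigma\le K'\sqrt V$, where $K'$ depends only on $c$, $K$ and $q$.
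\end{lemma}

\begin{proof}
For $z\ge0$, apply Lemma~\ref{key} with $2^{5q/2}e^{-y}=\Phi(-z)$. This gives $\psi(z)-m\le8\sigma_++K\sqrt V(1+z^2)$. By convexity,
\[
\psi(z)-m\le\frac{\psi(16z)-m}{16}\le\frac{\sigma_+}2+K\sqrt V(1+z^2).
\]
Substituting $Z_+$ for $z$ and taking $L^2$ norms gives $\sigma_+\le\sigma_+/2+K\sqrt V$, so $\sigma_+\le K\sqrt V$. Convexity also gives $m-\psi(-z)\le\psi(z)-m$. Hence $|\psi(Z)-m|\le K\sqrt V(1+Z^2)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{width}}

Put $V=v(\pi)$. By Lemma~\ref{norm}, it suffices to show that $\sigma^2\asymp V$.

Let $I=[s,t]$ with $\gamma_w(s,t)\ge\kappa>0$. By B1, $\gamma_w\ge\kappa$ on $I\times I$. Let the probability measure $\mu$ on $I$ minimize $\iint\gamma_w\,d\mu\,d\mu$, with minimum $\kappa_0\ge\kappa$. Perturbing $\mu$ toward a point mass shows that $\int\gamma_w(r,u)\,d\mu(u)\ge\kappa_0$ for $r\in I$. Hence $h=\kappa_0^{-1/2}\int\gamma_w(\cdot,u)\,d\mu(u)$ satisfies
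\begin{equation}\label{shape}
h\ge\sqrt\kappa\ \text{ on }I,\qquad0\le h(r)\le\kappa^{-1/2}\max_{u\in I}\gamma_w(r,u)\ \text{ for }r\in\calT .
\end{equation}
By (CM) with $g=z\kappa_0^{-1/2}\int\langle\be,w\rangle\,d\mu$, for $z\ge0$ and $\be\in\mathcal E$,
\begin{equation}\label{cost}
P(w+zh\be\in B)\le e^{z^2/2}P(w\in B)^{1/2}.
\end{equation}

{\it Lower bound.} Take $\kappa=\gamma_w(s,t)$ and suppose that $\pi(I)=e^{1-\ell}>0$. Then
\[
P(S_I>m-2\sigma\ell)\ge\pi(I)-e^{1-2\ell}\ge e^{-\ell}.
\]
Put $z=\sqrt\ell$ and $y=\sqrt{\kappa\ell/q}-2\sigma\ell$. On this event, \eqref{dir} and \eqref{shape} show that one of the $2q$ shifts $zh\be$ raises the maximum to at least $m+y$. By \eqref{cost},
\[
e^{-\ell}\le2q\,e^{\ell/2}P(S\ge m+y)^{1/2}.
\]
The definition of $\sigma$ now gives $y\le K\sigma\ell$, so $\kappa/\ell\le K\sigma^2$. Taking the supremum over $I$ yields $V\le K\sigma^2$.

{\it Upper bound.} Let $\kappa'=\kappa/(2\sqrt q)$ and $I'=\{r\in\calT:\max_{u\in I}\gamma_w(r,u)\ge\kappa'\}$. By B1, $I'=[s',s]\cup[s,t]\cup[t,t']$, and the endpoints of each of these intervals have correlation at least $\kappa'$. Therefore $\pi(I')\le3e^{1-\kappa'/V}$.

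Suppose that $S_I\ge S-z\sqrt\kappa/(2\sqrt q)$. For a suitable $\be$, the shift $zh\be$ raises $S_I$ by at least $z\sqrt{\kappa/q}$. At each point outside $I'$ it raises $|w|$ by less than half that amount. So all maximizers of $|w+zh\be|-b$ lie in $I'$. By \eqref{cost}, the supposed event has probability at most $2q\,e^{z^2/2}\pi(I')^{1/2}$. Choosing $z^2=\kappa'/(2V)$ and writing $c_1=q^{-3/4}/4$, we obtain
\begin{equation}\label{near}
P\big(S_I\ge S-c_1\kappa/\sqrt V\big)\le6q\exp\{-\kappa/(8\sqrt q\,V)\}.
\end{equation}

Now let $\theta=c_1/(2\sqrt{qV})$, fix $t$, and put
\[
R=\Big[\max_{s\le t}\{|w(s)|-b(s)+\theta\sqrt q\,\gamma_w(s,t)\}-S\Big]_+ .
\]
If $R>0$, a maximizing $s$ has $\kappa\le\gamma_w(s,t)<2\kappa$ for some $\kappa=2^iV$ with $i\in\mathbb Z$. Then $R\le c_1\kappa/\sqrt V$, and the event in \eqref{near} occurs for the nonrandom interval $I=\{s\le t:\gamma_w(s,t)\ge\kappa\}$. Summing over $i$ gives $\E R\le K\sqrt V$. Hence $\Delta(\theta)\le\sigma_++K\sqrt V$, and Lemma~\ref{self} gives $\sigma^2\le KV$. \qed

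\subsection{Proof of Theorem \ref{power}}

The definition of $\sigma$ gives
\begin{equation}\label{quant}
|\psi(z)-m|\le\sigma\log\{e/\Phi(-|z|)\}\le K\sigma(1+z^2).
\end{equation}
Let $\mu=\pi$, or $\mu=\lambda$ under B2. Let $A=\{t\in\calT:|\delta(t)|\ge y\}$ and suppose that $\epsilon=\mu(A)>0$. Define $z_1>0$ by $\Phi(-z_1)=\epsilon/5$. We claim that
\begin{equation}\label{reach}
P\{S_A\ge\psi(-z_1)\}\ge\epsilon/4 .
\end{equation}
For $\mu=\pi$ this follows from $P(S_A=S)\ge\epsilon$. Under B2, suppose that $|w(\tau)|\ge m$ for some $\tau\in\calT$. Then $S_{A+u}\ge m$ for every $u$ in $\tau-A$, which is a subset of $\calT-\calT$ of measure $\epsilon$. Since $\lambda(\calT-\calT)\le2$, Fubini's theorem and stationarity give $2P(S_A\ge m)\ge\epsilon/2$. This proves \eqref{reach}.

By \eqref{reach}, $\psi_A(z_1)\ge\psi(-z_1)$. Also $\psi_A\le\psi$ and $z_1^2\le2\log(5/\epsilon)$. For a fixed $z_0\ge0$, the convexity of $\psi_A$ and \eqref{quant} give
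\[
\psi_A(-z_0)\ge2\psi_A(z_1)-\psi_A(2z_1+z_0)\ge c_\alpha-K\sigma\log(e/\epsilon).
\]
Let $U$ be uniform on the unit sphere of $\RR^q$. Since $\alpha<1/2$, we can choose $c_2\in(0,1)$ and $z_0$, depending only on $q$ and $\alpha$, such that $\alpha'=\Phi(z_0)P(U_1\ge c_2)>\alpha$. Let $t^*$ be the smallest point at which $S_A$ is attained. Given the process $|w|$, the law of $w(t^*)$ is rotation invariant. So, with probability at least $\alpha'$,
\[
|w(t^*)+\delta(t^*)|-b(t^*)\ge S_A+c_2y\ge c_\alpha-K\sigma\log(e/\epsilon)+c_2y .
\]
Hence there is a constant $K_1$ such that $\Pi_F(\delta)\ge\alpha'$ whenever $\|\delta\|_{\exp,\mu}\ge K_1\sigma$.

Put $r_1=K_1\sigma/\|\delta\|_{\exp,\mu}$. We may assume that $r_1\le1$, since otherwise the theorem is trivial. By (E), $f(r)=\Phi^{-1}\{1-\Pi_F(r\delta)\}$ is concave. We have $f(0)\ge\Phi^{-1}(1-\alpha)$ and $f(r_1)\le\Phi^{-1}(1-\alpha')$. Therefore $f(1)\le K-c/r_1$, which gives the stated bound. \qed

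\subsection{Proof of Theorem \ref{boundary}}

Throughout, $\ell=\log(e/\lambda[0,s_0])$, so that $\rho(s_0)=v\ell$.

{\it Part (a).} Let $\theta=(2qv)^{-1/2}$ and $D=\calT\cup(\calT+1)$. Let $U$ be uniform on $\calT+1$ and independent of $w$. For every $t\in\calT$, translation by $U-t$ maps $\{s\in\calT:s\le t\}$ into $D$. By stationarity and (CM),
\[
\Delta(\theta)\le\E\Big[\max_{s\in D}|w(s)+\theta\rho(s-U)\one|-m\Big]_+=\E[L\,(S_D-m)_+],
\]
where $L=\int_{\calT+1}\exp\{\theta\langle\one,w(u)\rangle-q\theta^2/2\}\,d\lambda(u)$. By \eqref{second},
\[
\E L^2=\iint_{\calT^2} e^{\gamma_w/(2v)}d\lambda\,d\lambda\le1+2e .
\]
Also $\E(S_D-m)_+^2\le2\sigma_+^2$. Hence $\Delta(\theta)\le4\sigma_+$, and Lemma~\ref{self} gives
\begin{equation}\label{statwidth}
\sigma\le K\sqrt v .
\end{equation}
Part (a) now follows from Theorem~\ref{power}.

{\it Part (b).} If $\rho\equiv1$, then $v=1$, $S$ has a chi distribution and $\delta^*=\max|\delta|$, so the claim is immediate. Otherwise $\rho(s)<1$ for all $s\ne0$. Let $D$ be $\calT$ or $\calT+\calT$, and consider $X(t,\xi)=\langle\xi,w(t)\rangle$ for $t\in D$ and $|\xi|=1$. Its maximum is $S_D$. Since its increments are nondegenerate, its maximizer is almost surely unique (Kim and Pollard, 1990, Lemma~2.6). Let $\tau_D$ be the time coordinate of this maximizer.

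{\it Step 1: a change of measure.} This step adapts the injection in Lemma~2.2 of Ding, Eldan and Zhai (2015). Let $g_1,\ldots,g_N$ be centered and jointly Gaussian with $w$. Put $h_n=\mathrm{Cov}(g_n,X)$, $H=\max_nh_n$ and $L=\exp(\max_ng_n)$. We claim that, for closed $B\subset\GG$ and $-\infty\le x<\infty$,
\begin{equation}\label{inject}
\begin{split}
&P\{\max(X+H)\text{ exceeds $x$ and is attained at a time in }B\}\\
&\qquad\le\E[L;\ S_D>x,\ \tau_D\in B].
\end{split}
\end{equation}
Label each index $(t,\xi)$ by the least $n$ with $h_n(t,\xi)=H(t,\xi)$. Let $E_n$ be the set of paths whose maximum exceeds $x$ and is attained at an index with label $n$ and time in $B$. If $X+H\in E_n$, then $X+h_n\in E_n$, because $h_n\le H$ with equality at that index. By (CM), $P(X+h_n\in E_n)\le\E[L;X\in E_n]$. The events $\{X\in E_n\}$ are almost surely disjoint, so summing over $n$ proves \eqref{inject}.

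{\it Step 2: block averages.} Partition $\GG$ into consecutive intervals $I$ of diameter $s_0$ and measure $e^{1-\ell}$. Let $g_{I,\be}$ be the average of $\langle\be,w\rangle$ over $I$. The definition of $v$ and \eqref{gap}, applied to the uniform law on $I$, give
\[
\E g_{I,\be}^2\le v(\ell+1+\log2)\le3v\ell .
\]
The covariance of $g_{I,\be}$ with $X(t,\xi)$ is $\langle\xi,\be\rangle$ times the average of $\rho(t-\cdot)$ over $I$. This average is at least $v\ell$ for $t\in I$. It lies in $[0,v\ell/(2\sqrt q)]$ when $t$ is at distance at least $r_0$ from $I$.

Let $A\subset D$ be nonempty and compact, let $A^+$ be its closed $2r_0$-neighborhood in $\GG$, and let $0<y\le\sqrt v\,\ell$. In Step 1 use the variables $2\sqrt q\,y\,g_{I,\be}/(v\ell)$, where $\be\in\mathcal E$ and $I$ meets $A$. There are $N\le Ke^\ell$ of them, and $L\ge1$. By \eqref{dir} and $s_0<r_0$,
\begin{equation}\label{H}
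H(t,\xi)\ge2y\ \text{ for }t\in A,\qquad H(t,\xi)\le y\ \text{ for }t\notin A^+ .
\end{equation}
Jensen's inequality with exponent $y/(\sqrt v\,\ell)\le1$ gives, for a constant $K_0$,
\begin{equation}\label{L}
\begin{split}
\E L^2&\le\Big(\sum_{I,\be}\E e^{4\sqrt{q/v}\,g_{I,\be}}\Big)^{y/(\sqrt v\ell)}\\
&\le(Ne^{24q\ell})^{y/(\sqrt v\ell)}\le e^{2K_0y/\sqrt v}.
\end{split}
\end{equation}

{\it Step 3: a density bound.} Take $A=B=D=\calT$. By \eqref{inject}--\eqref{L},
\[
P(S+2y>x)\le P(S>x)+\E(L-1)\le P(S>x)+e^{K_0y/\sqrt v}-1 .
\]
Letting $y\to0$ shows that $S$ has a density bounded by $K/\sqrt v$.

{\it Step 4: small sets rarely come near the maximum.} Take $D=\calT+\calT$, and let $S'=S_{D-\calT}$. The set $D-\calT$ is covered by three translates of $\calT$, so \eqref{statwidth} gives $\E S'-\E S\le K\sqrt v$. For compact $A\subset\calT$ and $u\in\calT$, stationarity gives
\[
P(S_A+y>S')\le P(S_{A+u}+y>S_D).
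\]
Apply Step 2 to $A+u$. On the last event, \eqref{H} forces $X+H$ to attain its maximum at a time in $A^++u$. By \eqref{inject} and \eqref{L}, the event has probability at most $e^{K_0y/\sqrt v}P(\tau_D\in A^++u)^{1/2}$.

The average of $P(\tau_D\in A^++u)$ over $u\in\calT$ is at most $\min\{1,\lambda(A^+)\}$. This is at most $3\lambda(A^+\cap\calT)$, because $\lambda(A^+\setminus\calT)\le4r_0$ and $\lambda(A^+\cap\calT)\ge\min(1,2r_0)$. Therefore
\begin{equation}\label{small}
P(S_A+y>S')\le e^{K_0y/\sqrt v}\{3\lambda(A^+\cap\calT)\}^{1/2}\qquad(0<y\le\sqrt v\,\ell).
\end{equation}

{\it Step 5: conclusion.} Let $c_0=1/(4K_0+2)$, and suppose that $\|\delta^*\|_{\exp}=c_0\sqrt v$. The function $\delta^*$ equals $\max|\delta|$ on a set of measure at least $e^{1-\ell}$, so $\max|\delta|\le c_0\sqrt v\,\ell\le\sqrt v\,\ell/2$. Put $R=[\max_{\calT}(|w|+|\delta|)-S']_+$. If $R>0$, a maximizing $t$ has $y\le|\delta(t)|<2y$ for some $y=2^i\sqrt v$ with $i\in\mathbb Z$. Then $R\le2y$ and $S_A+2y>S'$ for $A=\{|\delta|\ge y\}$. Here $A^+\cap\calT=\{\delta^*\ge y\}$. By \eqref{small}, this event has probability at most
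\[
e^{2K_0y/\sqrt v}\big(3e^{1-y/(c_0\sqrt v)}\big)^{1/2}\le3e^{-y/\sqrt v}.
\]
Summing over $i$ gives $\E R\le K\sqrt v$, and so $\E[\max(|w|+|\delta|)-S]\le K\sqrt v$. By convexity in $\epsilon$,
\[
\E[\max(|w|+\epsilon|\delta|)-S]\le K\epsilon\sqrt v\qquad(0<\epsilon\le1).
\]
Markov's inequality and Step 3 now give
\[
\Pi_F(\epsilon\delta)\le P(S>c_\alpha-\sqrt{\epsilon v})+K\sqrt\epsilon\le\alpha+K\sqrt\epsilon .
\]
This proves (b) for all alternatives with $\|\delta^*\|_{\exp}\le c_0\sqrt v$. For the others it is trivial.

{\it Part (c).} We use the second-moment method (Ingster and Suslina, 2003). Let $\theta=\sqrt{\epsilon/v}$, fix $\be\in\mathcal E$, and put $\delta_u=\theta\rho(\cdot-u)\be$ for $u\in\calT$. We have $|\delta_u|\ge\theta v\ell$ on a subset of $\calT$ of measure at least $e^{1-\ell}$. Hence $\|\delta_u\|_{\exp}^2\ge\theta^2v^2=\epsilon v$. For uniform $u$, the mixture has likelihood ratio
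\[
L=\int_{\calT}\exp\{\theta\langle\be,w(u)\rangle-\theta^2/2\}\,d\lambda(u),
\]
and \eqref{second} gives $\E(L-1)^2\le4e\epsilon$. The average power of a level-$\alpha$ test is therefore at most $\alpha+\sqrt{4e\epsilon}<\alpha+4\sqrt\epsilon$. \qed

\subsection{Proof of Theorem \ref{are}}

We first record the standard calculation for the GPF test, with constants that are uniform over all correlations:
\begin{equation}\label{gpf}
r_G(\delta)^2\asymp\|\gamma_w\|_2/\|\delta\|_2^2 .
\end{equation}
Let $Y_\delta=(\int_{\calT}|w+\delta|^2d\lambda-q)/\|\gamma_w\|_2$ and $a=\|\delta\|_2^2/\|\gamma_w\|_2$. Then $Y_0$ has mean zero and variance $2q$. The operator norm of $\gamma_w$ is at most $\|\gamma_w\|_2$, so $Y_\delta-Y_0$ has mean $a$ and variance at most $4a$. By Chebyshev's inequality, the critical value is at most $\sqrt{2q/\alpha}$, and $\Pi_G(\delta)\ge\beta$ once $a\ge K$.

Conversely, Carbery and Wright (2001) show that a quadratic polynomial $Y$ in Gaussian variables satisfies $P(|Y|\le\epsilon\|Y\|_2)\le K\sqrt\epsilon$, with an absolute constant. This extends to $L^2$ limits, so $P(|Y_0-x|\le\epsilon)\le K\sqrt\epsilon$ for every $x$. Hence
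\[
\Pi_G(\delta)\le\alpha+K\sqrt\epsilon+(a+2\sqrt a)/\epsilon .
\]
This is less than $\beta$ if first $\epsilon$ and then $a$ is small enough, which proves \eqref{gpf}.

Under B3, Theorem~\ref{boundary}(a) and (b) give
\[
cv/\|\delta^*\|_{\exp}^2\le r_F(\delta)^2\le Kv/\|\delta\|_{\exp}^2 .
\]
Together with \eqref{gpf} and Lemma~\ref{norm}, this proves \eqref{sandwich}. The lower bound in \eqref{worst} follows from \eqref{five}. The upper bound follows by taking $\delta$ constant, for which $\|\delta^*\|_{\exp}=\|\delta\|_2$. On $[0,1]$, monotonicity gives $\|\gamma_w\|_2^2=2\int_0^1(1-s)\rho(s)^2ds\asymp\int_0^1\rho(s)^2ds$, which is the form stated in the abstract.

Under B2 alone, Theorem~\ref{power}, the bound $\sigma\le1$ and \eqref{gpf} give
\[
\ARE(\delta)\ge c\,\|\gamma_w\|_2\,\|\delta\|_{\exp}^2/\|\delta\|_2^2 .
\]
The last ratio is at least $1/5$ by \eqref{five}. For a tent function of width $\epsilon$ it is at least $c/\{\epsilon\log^2(e/\epsilon)\}$, which is unbounded as $\epsilon\to0$. \qed

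\subsection{Proof of Proposition \ref{bal}}

Existence follows from the usual argument of semi-discrete optimal transport. The function $\Psi(b)=\E\max_t\{|w(t)|-b(t)\}$ is convex and satisfies $\Psi(b)\ge-\min_tb(t)$. It therefore attains its minimum on the hyperplane $\sum_tb(t)=0$. For $s\ne t$, the pair $(w(s),w(t))$ has a density, so ties have probability zero. Hence $\Psi$ is differentiable, with $\partial\Psi/\partial b(t)=-\pi\{t\}$. At the minimizer these derivatives are equal, so $\pi=\lambda$.

For this offset, Theorem~\ref{power} and \eqref{gpf} give
\[
\ARE(\delta)\ge c\,\frac{\|\gamma_w\|_2}{\sigma^2}\,\frac{\|\delta\|_{\exp}^2}{\|\delta\|_2^2}.
\]
The first claim follows from $\sigma\le1$ and \eqref{five}. Under B1, Theorem~\ref{width} gives $\sigma^2\asymp\|\gamma_w\|_{\exp}$, which proves the second. \qed

\end{document}
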